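# The Uncertainty Sets Behind a Robust Value Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust value space of an $s$-rectangular Robust MDP is determined by the extreme points of its uncertainty set. We study the converse: if the value space is known for every reward function, what is known about the uncertainty set? For a polytope, we identify a unique smallest set of kernels that produces the same value spaces. For curved sets this fails: two disjoint convex sets can have the same value spaces, and this is possible exactly when there are at least three states and three actions. Our main theorem measures the ambiguity. Two kernels lie near convex sets with identical value spaces if and only if they are close in the *cut distance*, with polynomial bounds that do not depend on the numbers of states and actions. Consequently, two convex uncertainty sets can give every policy exactly the same robust value, for every reward and discount, although one observed transition tells them apart with probability 99%.

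## 1. Introduction

The space of value functions records what the stationary policies of a decision process can achieve. For a Markov Decision Process (MDP) it is a possibly non-convex polytope (Dadashi et al., 2019). For a Robust MDP (RMDP) with an $s$-rectangular uncertainty set, Wang et al. (2022) describe it through conic hypersurfaces. They also introduce *active uncertainty subsets*, which are subsets that produce the same value space, and show that the extreme points form one.

This raises an inverse question. The value spaces of an MDP, taken over all rewards, determine its transitions. The value spaces of an RMDP ignore at least the non-extreme kernels. What else do they ignore? Is there a smallest active subset? Do the value spaces even tell us roughly where the uncertainty set is? The answers limit what can be inferred about an agent's model from its robust values.

In this work, we answer these questions. Call two uncertainty sets *equivalent* if they have the same value space for every reward. We first show that polytopes are rigid: a polytope has a unique smallest active subset, and every equivalent set contains it (Theorem 1). We then determine the dimensions in which equivalent convex sets can be disjoint (Theorem 2).

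Our main result concerns how far apart they can be. Let $\varrho(P,Q)$ be the infimum of the radii for which the total variation balls around two kernels $P$ and $Q$ contain equivalent convex sets. Theorem 3 states that

$$
\tfrac12\, d_\square(P,Q)\;\le\;\varrho(P,Q)\;\le\;120\, d_\square(P,Q)^{1/6},
$$

where $d_\square$ is the cut distance. If one of the two sets must be a polytope, the answer is instead half the total variation distance. The difference is as large as possible, since kernels with disjoint supports can have arbitrarily small cut distance.

All proofs are given in the Appendix.

## 2. Preliminaries

*Notations.* Inequalities and absolute values of vectors and matrices are entrywise, and $\circ$ is the entrywise product. We write $\langle\cdot,\cdot\rangle$ for the standard inner product of vectors or matrices, and $\mathbf 1_F$ for the indicator vector of a set $F$. For a probability vector $\mu$, let $\langle x,y\rangle_\mu=\sum_i\mu_ix_iy_i$ and $\|x\|_\mu^2=\langle x,x\rangle_\mu$. From here on, polytopes are convex.

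### 2.1 Robust Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, of sizes $S$ and $A$, and let $\gamma\in(0,1)$. A *kernel* is a row-stochastic $A\times S$ matrix. It describes the transitions out of one state. An $s$-rectangular uncertainty set is a product $\mathcal P=\times_s\mathcal P_s$ of non-empty compact sets of kernels. As in Wang et al. (2022), rewards $r_s\in\mathbb R^{\mathcal A}$ depend on the state and the action.

For $\pi_s\in\Delta_{\mathcal A}$ and $v\in\mathbb R^{\mathcal S}$, define

$$
\sigma_{\mathcal P_s}(\pi_s,v)=\min_{P\in\mathcal P_s}\pi_s^\top Pv .
$$

The robust value $V^{\pi,\mathcal P}$ of a stationary policy $\pi$ is the unique solution of

$$
v(s)=\langle\pi_s,r_s\rangle+\gamma\,\sigma_{\mathcal P_s}(\pi_s,v),\qquad s\in\mathcal S \tag{1}
$$

(Wiesemann et al., 2013). The robust value space $\mathcal V^{\mathcal P}$ is the set of these vectors over all $\pi$. By monotonicity and contraction, it has a greatest element, which is the unique solution of

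$$
v(s)=\max_{\pi_s\in\Delta_{\mathcal A}}\big[\langle\pi_s,r_s\rangle+\gamma\,\sigma_{\mathcal P_s}(\pi_s,v)\big],\qquad s\in\mathcal S. \tag{2}
$$

### 2.2 Two Distances Between Kernels

Fix a distribution $\mu$ on $\mathcal A$ with full support, for example the uniform one. A kernel $P$ gives a joint law $\bar P_{aj}=\mu_aP_{aj}$ of the action and the next state. The total variation distance and the cut distance are

$$
d_{\rm TV}(P,Q)=\max_{E\subseteq\mathcal A\times\mathcal S}|\bar P(E)-\bar Q(E)|,\qquad
d_\square(P,Q)=\max_{F\subseteq\mathcal A,\ F'\subseteq\mathcal S}|\bar P(F\times F')-\bar Q(F\times F')| .
$$

We use Grothendieck's theorem in its factorization form (see Pisier, 2012, Section 2).

**Fact.** *Let $W$ be a real matrix with $|z^\top Wz'|\le m$ whenever $\|z\|_\infty,\|z'\|_\infty\le1$. Then there are probability vectors $\xi,\xi'$ such that $|z^\top Wz'|\le2m\|z\|_\xi\|z'\|_{\xi'}$ for all $z,z'$.*

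## 3. Active Uncertainty Subsets Revisited

A value space does not record which policy produced which point. Our first step shows that this loses nothing once the reward is allowed to vary.

**Lemma 1.** *Consider $s$-rectangular uncertainty sets $\mathcal P,\mathcal Q$ and a discount $\gamma\in(0,1)$. The following are equivalent:*

1. *$\mathcal V^{\mathcal P}=\mathcal V^{\mathcal Q}$ for every reward;*
2. *$\sigma_{\mathcal P_s}=\sigma_{\mathcal Q_s}$ for every state $s$;*
3. *$V^{\pi,\mathcal P}=V^{\pi,\mathcal Q}$ for every stationary policy, every reward and every discount.*

The question therefore splits over states. From now on we fix one state and drop its subscript. Thus $\mathcal P$ and $\mathcal Q$ are non-empty compact sets of kernels, and they are *equivalent* if $\sigma_{\mathcal P}=\sigma_{\mathcal Q}$. An *active subset* of $\mathcal P$ is an equivalent subset, so it must preserve the value space for all rewards.

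The function $\sigma_{\mathcal P}$ tests $\mathcal P$ only in the rank-one directions $\pi v^\top$. Call $P\in\mathcal P$ *visible* if it is the unique minimizer of $\pi^\top Pv$ over $\mathcal P$ for some $(\pi,v)$. Let $\mathbf{vis}(\mathcal P)$ be the set of visible kernels.

**Theorem 1.** *Consider a polytope $\mathcal P$. Then $\mathbf{vis}(\mathcal P)$ is equivalent to $\mathcal P$, and every compact set equivalent to $\mathcal P$ contains $\mathbf{vis}(\mathcal P)$.*

The second claim applies to all equivalent sets, including those that are not polytopes and those not contained in $\mathcal P$.

Visible kernels are vertices, but most vertices may be invisible. For example, let $S$ be even and take an $\ell_\infty$-ball around $P^0$ with radius $0<\rho\le\min_{a,j}P^0_{aj}$. At a vertex, each row raises half of its entries by $\rho$ and lowers the others. A vertex is visible exactly when all rows choose the same half. So only $\binom S{S/2}$ of the $\binom S{S/2}^A$ vertices are needed.

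## 4. Curved Uncertainty Sets

### 4.1 Disjoint Sets with the Same Value Spaces

By Theorem 1, a polytope shares a kernel with every equivalent set. For general convex sets, this holds only in low dimensions.

**Theorem 2.** *There exist two disjoint equivalent compact convex sets of kernels if and only if $S\ge3$ and $A\ge3$.*

The phenomenon already occurs for the Euclidean ball.

**Proposition 1.** *Let $n=\min(A,S-1)\ge5$. Let $\mathcal P$ consist of the kernels within Frobenius distance $\rho$ of $P^0$, where $0<\rho\le\min_{a,j}P^0_{aj}$. Then $\mathcal P$ is equivalent to a compact convex set whose kernels all have Frobenius distance at least $\rho(n-\frac94)/\sqrt n>\rho$ from $P^0$.*

These examples rely on rotational symmetry, and they stay small enough that non-negativity of probabilities never interferes. To move an uncertainty set across the simplex, we need another construction.

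### 4.2 Hiding a Perturbation

Fix kernels $P\ne Q$ and put

$$
\eta=d_\square(P,Q),\qquad \delta=6\eta^{1/6},\qquad \beta=1-5\delta,\qquad B=128\,\delta^{-3}.
$$

Then $\eta\le2^{-15}\delta^6$. Throughout this subsection we assume $\delta\le1/20$. Our plan is to build a set near $P$, and then to move each of its points near $Q$ without changing $\sigma$.

We first relax the row sums. Call a matrix $Y\ge0$ *partial* if $Y\mathbf 1\le\mu$. For a non-empty family $\mathcal Y$ of partial matrices, let $\mathcal Y^\uparrow$ be the closed convex hull of the kernels $R$ such that $\bar R\ge Y$ for some $Y\in\mathcal Y$.

**Lemma 2.** *With $x_a=\pi_a/\mu_a$ and $w=v-(\min v)\mathbf 1$, we have*

$$
\sigma_{\mathcal Y^\uparrow}(\pi,v)=\min v+\inf_{Y\in\mathcal Y}x^\top Yw .
$$

*Moreover, for any kernel $R^0$, every $R\in\mathcal Y^\uparrow$ satisfies $d_{\rm TV}(R,R^0)\le\sup_{Y\in\mathcal Y}\sum_{a,j}(\bar R^0_{aj}-Y_{aj})_+$.*

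Let $\nu$ be the next-state marginal of $(\bar P+\bar Q)/2$, and let $\Omega=\mu\nu^\top$. All partial matrices below vanish on the columns where $\nu_j=0$, so we omit those columns. Define

$$
\begin{aligned}
\mathcal K&=\big\{K\in\mathbf{conv}\{\mathbf 1_F\mathbf 1_{F'}^\top: F\subseteq\mathcal A,\ F'\subseteq\mathcal S\}\ :\ \langle\Omega,K\rangle\ge1-\delta\big\},\\
\mathcal T&=\{t\in[0,1]^{\mathcal A}:\|t\|_\mu^2\le\delta/4\},\qquad
\mathcal T'=\{t'\in[0,1]^{\mathcal S}:\|t'\|_\nu^2\le\delta/4\}.
\end{aligned}
$$

Our first family $\mathcal Y$ consists of the partial matrices

$$
Y(K,t,t')_{aj}=\beta\bar P_{aj}K_{aj}+\delta\,\Omega_{aj}\,(3-t_a-t'_j),\qquad (K,t,t')\in\mathcal K\times\mathcal T\times\mathcal T'. \tag{3}
$$

The two terms have different roles. The first lets the adversary delete a few rows and columns, which handles unusually large entries of $x$ and $w$. The second provides curvature, as the next lemma shows. For $t\in\mathcal T$, write $L=\{a:t_a\le1/2\}$ and note that $\mu(L)\ge1-\delta$. Define $L'$ from $t'$ in the same way.

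**Lemma 3.** *Consider $t\in\mathcal T$ and $x\ge0$ with $\langle\mu,x\rangle=1$. Put*

$$
D=\max_{u\in\mathcal T}\langle u-t,x\rangle_\mu,\qquad I=\{a\in L:x_a>B\},\qquad \tilde x=x\circ\mathbf 1_{I^c}.
$$

*Then $\langle x,\mathbf 1_I\rangle_\mu\le4D$, and for some $\lambda\ge0$,*

$$
\|(\tilde x-\lambda t)\circ\mathbf 1_L\|_\mu^2\le4BD .
$$

*The same holds for $\mathcal T'$ and $\nu$.*

So a matrix in $\mathcal Y$ falls short of optimal by at least a quadratic amount as the test direction moves away from one where it is optimal. A perturbation can hide in this gap if it vanishes to first order and has small operator norm. The following lemma turns $\bar Q-\bar P$ into such a perturbation, while keeping most of its mass.

**Lemma 4.** *For each $(K,t,t')$ there are a matrix $N=N(K,t,t')$ and vectors $\theta\in[0,1]^{\mathcal A}$, $\theta'\in[0,1]^{\mathcal S}$ with the following properties, where $W_1=\beta(\bar Q-\bar P)\circ K\circ\theta\theta'^\top$:*

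- *(a) $\langle\mu,\theta\rangle\ge1-4\delta$ and $\langle\nu,\theta'\rangle\ge1-4\delta$;*
- *(b) $|N-W_1|\le\frac\delta{16}\Omega$ and $N\mathbf 1\le\delta\mu$;*
- *(c) $t^\top N=0$ and $Nt'=0$;*
- *(d) $|z^\top Nz'|\le32\eta\delta^{-2}\,\|z\circ\mathbf 1_L\|_\mu\,\|z'\circ\mathbf 1_{L'}\|_\nu$ for all $z,z'$.*

Our second family $\mathcal Z$ consists of the matrices $Y(K,t,t')+N(K,t,t')$.

**Lemma 5.** *The matrices in $\mathcal Z$ are partial, and for all $x,w\ge0$,*

$$
\min_{Z\in\mathcal Z}x^\top Zw=\min_{Y\in\mathcal Y}x^\top Yw .
$$

### 4.3 The Confusion Radius

Call kernels $P$ and $Q$ *$\varepsilon$-confusable* if there are equivalent compact convex sets $\mathcal P$ and $\mathcal Q$ contained in the closed $d_{\rm TV}$-balls of radius $\varepsilon$ around $P$ and $Q$, respectively. The *confusion radius* $\varrho(P,Q)$ is the infimum of these $\varepsilon$. Combining the lemmas gives our main result.

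**Theorem 3.** *For all $S$, $A$ and $\mu$, any two kernels $P,Q$ are $120\,d_\square(P,Q)^{1/6}$-confusable, and*

$$
\tfrac12\,d_\square(P,Q)\le\varrho(P,Q)\le120\,d_\square(P,Q)^{1/6}.
$$

*If one of the two sets is required to be a polytope, the infimum equals $\frac12d_{\rm TV}(P,Q)$.*

Only the locations of the two sets are approximate. Their value functions agree exactly, including for policies concentrated on actions of tiny $\mu$-probability. The upper bound also extends from kernels to sets.

**Corollary 1.** *Consider compact convex sets $\mathcal P_0,\mathcal Q_0$ at Hausdorff distance $\eta$ with respect to $d_\square$. There are equivalent compact convex sets $\mathcal P,\mathcal Q$ within Hausdorff distance $120\eta^{1/6}$ of $\mathcal P_0,\mathcal Q_0$, respectively, with respect to $d_{\rm TV}$.*

Applying Theorem 3 to the positive and negative parts of a Hadamard matrix gives the extreme case.

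**Corollary 2.** *For every $\varepsilon>0$ there are $S$ and $A$, equivalent compact convex sets $\mathcal P,\mathcal Q$, and an event $E\subseteq\mathcal A\times\mathcal S$ such that, for uniform $\mu$,*

$$
\bar R(E)\ge1-\varepsilon\quad\text{for all }R\in\mathcal P,\qquad\qquad \bar R(E)\le\varepsilon\quad\text{for all }R\in\mathcal Q .
$$

## 5. Discussion

### 5.1 Rewards That Depend on the Next State

In an MDP, a reward that depends on the next state can be replaced by its expectation. Corollary 2 shows how different the robust case is. Use its set $\mathcal P$ at every state of one RMDP, and its set $\mathcal Q$ at every state of another. The two RMDPs agree on all state-action rewards. Now pay the reward $\mathbf 1_E(a,s')$. The uniform policy has robust value at least $(1-\varepsilon)/(1-\gamma)$ in the first RMDP and at most $\varepsilon/(1-\gamma)$ in the second. The disagreement is almost the whole range of possible values.

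### 5.2 The Rigidity of Polytopes Is Not Stable

Approximate the two disjoint sets of Theorem 2 from inside by polytopes. The polytopes stay a fixed distance apart. By (1), their value functions become arbitrarily close, uniformly over policies and rewards in $[0,1]$. So Theorem 1 has no approximate version that is uniform over polytopes, even for $S=A=3$.

### 5.3 Recognizing Visible Kernels

The extreme points of a finite list of kernels can be found by linear programming. Finding the smallest active subset is harder.

**Proposition 2.** *Deciding whether a given vertex of a polytope of kernels is visible is NP-hard, even for a simplex given by its vertices.*

## 6. Related Works

Dadashi et al. (2019) and Wang et al. (2022) describe the value space of a given MDP or RMDP, and Anderson and Montúfar (2026) treat partial observability. Theorem 1 sharpens the extreme-point reduction of Wang et al. for polytopes. Grimm et al. (2020) study single models that agree on restricted families of policies and functions. Their ambiguity disappears when the families are unrestricted, while ours persists.

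The closest work is by Grand-Clément, Si and Wang (2024). They distinguish rewards that do and do not depend on the next state, and characterize when an uncertainty set has the same worst-case returns as its rectangular extension. That compares a set with a particular superset. We compare arbitrary $s$-rectangular sets and ask how far apart they can be. The formula for $\sigma$ on norm balls appears in Derman et al. (2021). That Frobenius and spectral balls agree in rank-one directions is familiar from robust least squares (El Ghaoui and Lebret, 1997), and it is the starting point of Section 4.1.

The cut norm is due to Frieze and Kannan (1999), and Alon and Naor (2006) connect it to Grothendieck's inequality. Using that inequality to obtain a spectral bound after deleting a few rows and columns is a known technique (Alon et al., 2010), which we use in Lemma 4. To our knowledge, the construction of exactly equivalent sets from closeness in cut distance is new.

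## 7. Conclusion and Future Work

We studied what robust value spaces reveal about the uncertainty set. They determine the visible vertices of a polytope. For general convex sets, they locate a small uncertainty set in cut distance, and in no essentially stronger sense that is independent of the dimension.

Two questions remain open. We do not know the best exponent in Theorem 3, and a linear bound is not excluded. Our constants make Corollary 2 an asymptotic statement. It would also be useful to characterize the curved sets that have a unique smallest active subset.

## References

- Alon, N., Coja-Oghlan, A., Hàn, H., Kang, M., Rödl, V., and Schacht, M. Quasi-randomness and algorithmic regularity for graphs with general degree distributions. *SIAM J. Comput.*, 2010.
- Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- Anderson, R. A. and Montúfar, G. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048, 2026.
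- Bhangale, A. and Kopparty, S. The complexity of computing the minimum rank of a sign pattern matrix. arXiv preprint, 2015.
- Dadashi, R., Ali Taïga, A., Le Roux, N., Schuurmans, D., and Bellemare, M. G. The value function polytope in reinforcement learning. *ICML*, 2019.
- Derman, E., Geist, M., and Mannor, S. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*, 2021.
- El Ghaoui, L. and Lebret, H. Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.*, 1997.
- Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Grand-Clément, J., Si, N., and Wang, S. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.
- Grimm, C., Barreto, A., Singh, S., and Silver, D. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
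- Pisier, G. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.
- Wang, K., Kumar, N., Zhou, K., Hooi, B., Feng, J., and Mannor, S. The geometry of robust value functions. *ICML*, 2022.
- Wiesemann, W., Kuhn, D., and Rustem, B. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

## Appendix: Proofs

### Proof of Lemma 1

Equation (1) gives 2 ⇒ 3, and 3 ⇒ 1 is immediate.

Assume 1, and fix any $v$ and $r$. Add a constant to the rewards at each state so that $v$ solves (2) for $\mathcal P$. For the new rewards, $v$ is the greatest element of $\mathcal V^{\mathcal P}=\mathcal V^{\mathcal Q}$, so it also solves (2) for $\mathcal Q$. Removing the constants, we obtain

$$
\max_{\pi_s}\big[\langle\pi_s,r_s\rangle+\gamma\sigma_{\mathcal P_s}(\pi_s,v)\big]=\max_{\pi_s}\big[\langle\pi_s,r_s\rangle+\gamma\sigma_{\mathcal Q_s}(\pi_s,v)\big]
$$

for all $r_s$. Both $\sigma_{\mathcal P_s}(\cdot,v)$ and $\sigma_{\mathcal Q_s}(\cdot,v)$ are continuous and concave on $\Delta_{\mathcal A}$. They have the same conjugate, so they are equal. ∎

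### Proof of Theorem 1

Extend $\sigma$ to all $\pi\ge0$ by homogeneity. Distinct vertices define distinct bilinear forms, so the pairs $(\pi,v)$ at which two vertices tie form a nowhere dense set. At every other pair, the minimizer is unique and hence visible. By continuity, $\sigma_{\mathbf{vis}(\mathcal P)}=\sigma_{\mathcal P}$.

Let $P$ be visible and let $\mathcal Q$ be equivalent to $\mathcal P$. There are finitely many vertices, so $\sigma_{\mathcal P}(\pi,v)=\pi^\top Pv$ on a non-empty open set $O\subseteq\mathbb R_{>0}^{\mathcal A}\times\mathbb R^{\mathcal S}$. Choose $(\pi_0,v_0)\in O$ and a minimizer $Q\in\mathcal Q$ at this pair.

The function $\pi^\top(Q-P)v$ is non-negative on $O$ and vanishes at $(\pi_0,v_0)$. Its gradient therefore vanishes there, and so $z^\top(Q-P)z'\ge0$ for all small $z,z'$. Replacing $z$ by $-z$ gives $Q=P$. Thus $P\in\mathcal Q$. ∎

### Proof of Theorem 2

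If $S=1$, there is only one kernel. If $A=1$, then $\sigma$ determines the support function, so equivalent convex sets are equal.

**The case $S=2$.** A kernel is determined by its first column $P\mathbf e_1$. The concave function $\pi\mapsto\sigma_{\mathcal P}(\pi,\mathbf e_1)$ is differentiable at some $\pi>0$. The first column of any minimizer at that point equals the gradient. So all sets equivalent to $\mathcal P$ contain this kernel.

**The case $A=2$.** Suppose a matrix $C$ strictly separates equivalent convex sets $\mathcal P$ and $\mathcal Q$. Put $\pi=(\frac12,\frac12)$ and $z=(1,-1)$, and write $C=\pi v_1^\top+zv_0^\top$. Then

$$
\sigma_{\mathcal P}(\pi+\tau z,\,v_0+\tau v_1)=\min_{P\in\mathcal P}\big[\pi^\top Pv_0+\tau\langle C,P\rangle\big]+O(\tau^2).
$$

The right derivative at $\tau=0$ is the minimum of $\langle C,P\rangle$ over the minimizers of $\pi^\top Pv_0$. In particular, it equals $\langle C,P\rangle$ for some $P\in\mathcal P$. By equivalence it also equals $\langle C,Q\rangle$ for some $Q\in\mathcal Q$. This contradicts strict separation.

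**The case $S,A\ge3$.** Choose two-dimensional subspaces $H\subseteq\mathbb R^{\mathcal S}$ and $H'\subseteq\mathbb R^{\mathcal A}$, both orthogonal to $\mathbf 1$. Let $C$ map $H$ isometrically onto $H'$ and vanish on $H^\perp$. With $P^0$ the uniform kernel, define

$$
\mathcal P^\pm=\Big\{P^0+\tfrac1SM:\ \|M\|_{\rm op}\le1,\ \ M|_{H^\perp}=0,\ \ \pm\langle C,M\rangle\ge\tfrac1{2A}\Big\}.
$$

These are disjoint compact convex sets of kernels. Let $v_H$ be the projection of $v$ onto $H$. Every admissible $M$ satisfies $\pi^\top Mv\ge-\|\pi\|_2\|v_H\|_2$. It suffices to show that both sets attain this bound.

Let $p=\pi/\|\pi\|_2$, and choose an orthonormal basis $e,e'$ of $H$ with $v_H=\|v_H\|_2\,e$. Put $b=p^\top Ce$ and $b'=p^\top Ce'$. Since $\langle p,\mathbf 1\rangle\ge1$ and $H'\perp\mathbf 1$, we have $b^2+b'^2\le1-1/A$.

Let $q$ be the unit vector in the direction of $Ce'-b'p$, so that $q\perp p$. The matrices $M^\pm=-pe^\top\pm qe'^\top$ have operator norm 1, vanish on $H^\perp$, and attain the bound. Finally,

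$$
\pm\langle C,M^\pm\rangle\ge\sqrt{1-b'^2}-|b|=\frac{1-b^2-b'^2}{\sqrt{1-b'^2}+|b|}\ge\frac1{2A}. \qquad∎
$$

### Proof of Proposition 1

Let $v_0$ be the projection of $v$ onto $\mathbf 1^\perp$. By Cauchy–Schwarz,

$$
\sigma_{\mathcal P}(\pi,v)=\pi^\top P^0v-\rho\|\pi\|_2\|v_0\|_2 .
$$

Choose a partial isometry $C$ of rank $n$ with $C\mathbf 1=0$, and put

$$
\mathcal Q=\{P^0+\rho M:\ M\mathbf 1=0,\ \|M\|_{\rm op}\le1,\ \langle C,M\rangle\ge n-\tfrac94\}.
$$

This is a compact convex set of kernels with $\sigma_{\mathcal Q}\ge\sigma_{\mathcal P}$. The distance bound follows from $\|C\|_F=\sqrt n$.

For the reverse inequality, let $p=\pi/\|\pi\|_2$ and choose a unit vector $e\perp\mathbf 1$ with $v_0=\|v_0\|_2\,e$. Set

$$
M=-pe^\top+(\mathrm{Id}-pp^\top)\,C\,(\mathrm{Id}-ee^\top).
$$

Then $M\mathbf 1=0$, $\|M\|_{\rm op}=1$ and $p^\top Me=-1$. With $b=p^\top Ce$,

$$
\langle C,M\rangle=n-\|C^\top p\|_2^2-\|Ce\|_2^2+b^2-b\ge n-\tfrac94 .
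$$

So $P^0+\rho M$ lies in $\mathcal Q$ and attains $\sigma_{\mathcal P}(\pi,v)$. ∎

### Proof of Lemma 2

If $\bar R\ge Y$, then

$$
\pi^\top Rv=\min v+x^\top\bar Rw\ge\min v+x^\top Yw .
$$

Equality holds when the missing mass of each row is placed on a state that minimizes $v$. Also,

$$
d_{\rm TV}(R,R^0)=\sum_{a,j}(\bar R^0-\bar R)_+\le\sum_{a,j}(\bar R^0-Y)_+ .
$$

Both conclusions pass to the closed convex hull. ∎

### Proof of Lemma 3

The quadratic constraint in $\mathcal T$ is strictly feasible. By Lagrange duality, there is $\lambda\ge0$ with

$$
\max_{u\in\mathcal T}\langle u,x\rangle_\mu=\frac{\lambda\delta}8+\sum_a\mu_a\max_{0\le u_a\le1}\Big(u_ax_a-\frac\lambda2u_a^2\Big).
$$

The left side is at most 1 and the sum is non-negative, so $\lambda\le8/\delta\le B/4$. Using $\delta/4\ge\|t\|_\mu^2$ and writing $u_a=t_a+h$, we get

$$
D\ge\sum_a\mu_ag_a,\qquad g_a=\max_{-t_a\le h\le1-t_a}\Big[h(x_a-\lambda t_a)-\frac\lambda2h^2\Big]\ge0 .
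$$

Put $e_a=\tilde x_a-\lambda t_a$ and consider two cases.

- If $a\in L\setminus I$, then $-\lambda t_a\le e_a\le B$. So $h=e_a/(2B)$ is feasible, and it gives $g_a\ge e_a^2/(4B)$.
- If $a\in I$, then $h=1/2$ is feasible, and it gives $g_a\ge x_a/2-3\lambda/8\ge x_a/4$. Since $|e_a|\le B<x_a$, again $g_a\ge e_a^2/(4B)$.

Summing over $I$ proves the first claim, and summing over $L$ proves the second. ∎

### Proof of Lemma 4

Let $W=\beta(\bar Q-\bar P)\circ K$. The matrix $K$ is an average of indicators of rectangles, and an intersection of rectangles is a rectangle. Hence, for $z,z'$ with entries in $[0,1]$,

$$
|z^\top Wz'|\le\eta,\qquad\|Wz'\|_1\le2\eta,\qquad\|W^\top z\|_1\le2\eta. \tag{4}
$$

Below, each object defined for rows has a primed counterpart for columns.

**Step 1: an operator bound.** Splitting vectors into positive and negative parts shows that the Fact applies to $W$ with $m=4\eta$. Let $G=\{a:\xi_a\le\mu_a/\delta\}$. Then $\mu(G)\ge1-\delta$, and

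$$
|z^\top Wz'|\le\frac{8\eta}\delta\|z\|_\mu\|z'\|_\nu\qquad\text{for $z,z'$ supported on $G,G'$.} \tag{5}
$$

**Step 2: rows that carry a correction.** Let $\tau$ be the largest value of $t$ on $L$ such that $\mu(L\cap\{t\ge\tau\})\ge\delta$. It exists because $\mu(L)\ge\delta$, and by maximality $\mu(L\cap\{t>\tau\})<\delta$.

Let $\alpha$ be $\mu$ conditioned on $L\cap\{t\ge\tau\}$, and let $U=G\cap L\cap\{t\le\tau\}$. Then

$$
\alpha\le\mu/\delta,\qquad\langle\alpha,t\rangle\ge\tau,\qquad\mu(U)\ge1-3\delta .
$$

Consequently there is $f\in[0,1]^{\mathcal A}$ with

$$
\langle\alpha,t\rangle f=t\circ\mathbf 1_U. \tag{6}
$$

If $\langle\alpha,t\rangle=0$, both sides vanish and we take $f=0$.

**Step 3: making the correction small.** Put $\kappa=\delta^2/48$ and consider the equations

$$
\theta_a=\frac{\mathbf 1_U(a)\,\kappa\mu_a}{\max\{\kappa\mu_a,\ |W(\theta'\circ f')|_a,\ |W\theta'|_a\}},\qquad
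\theta'_j=\frac{\mathbf 1_{U'}(j)\,\kappa\nu_j}{\max\{\kappa\nu_j,\ |W^\top(\theta\circ f)|_j\}} .
$$

The right sides define a continuous self-map of $[0,1]^{\mathcal A}\times[0,1]^{\mathcal S}$, so Brouwer's theorem gives a solution.

By (4) and Markov's inequality, $\{a\in U:\theta_a<1\}$ has $\mu$-measure at most $4\eta/\kappa\le\delta$. The same bound holds for columns. This proves (a). The matrix $W_1=W\circ\theta\theta'^\top$ is supported on $U\times U'$ and satisfies

$$
|W_1f'|\le\kappa\mu,\qquad|W_1\mathbf 1|\le\kappa\mu,\qquad|W_1^\top f|\le\kappa\nu,\qquad|f^\top W_1f'|\le\eta. \tag{7}
$$

**Step 4: the perturbation.** Define

$$
N=(\mathrm{Id}-\alpha f^\top)\,W_1\,(\mathrm{Id}-f'\alpha'^\top).
$$

Expanding and using (7), we get

$$
|N-W_1|\le\Big(\frac{2\kappa}\delta+\frac\eta{\delta^2}\Big)\Omega\le\frac\delta{16}\Omega,\qquad
N\mathbf 1\le\Big(\kappa+\frac\delta{16}\Big)\mu\le\delta\mu .
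$$

This proves (b).

By (6), the vector $t-\langle\alpha,t\rangle f$ vanishes on $U$, so $t^\top N=0$. Likewise $Nt'=0$. This proves (c).

Finally, $z^\top Nz'=\hat z^\top W\hat z'$, where $\hat z=\theta\circ(z-\langle\alpha,z\rangle f)$ is supported on $U\subseteq G\cap L$. Jensen's inequality gives $|\langle\alpha,z\rangle|\le\delta^{-1/2}\|z\circ\mathbf 1_L\|_\mu$. Therefore $\|\hat z\|_\mu\le2\delta^{-1/2}\|z\circ\mathbf 1_L\|_\mu$, and similarly for $\hat z'$. Now (5) gives (d). ∎

### Proof of Lemma 5

Fix $(K,t,t')$ and write $Y,N$ for the corresponding matrices. The second term of (3) lies between $\delta\Omega$ and $3\delta\Omega$. By Lemma 4(b),

$$
Y+N\ \ge\ \beta\bar P\circ K+W_1\ \ge\ \beta\bar Q\circ K\circ\theta\theta'^\top\ \ge\ 0, \tag{8}
$$

and $(Y+N)\mathbf 1\le(\beta+4\delta)\mu\le\mu$. So $Y+N$ is partial.

The claimed identity is trivial if $x=0$ or $w=0$. Otherwise, rescale so that $\langle\mu,x\rangle=\langle\nu,w\rangle=1$. Apply Lemma 3 to $(t,x)$ and $(t',w)$, obtaining $D,I,\tilde x,\lambda$ and $D',I',\tilde w,\lambda'$. Put

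$$
\Delta=D+D',\qquad X=xw^\top-\tilde x\tilde w^\top\ge0,\qquad m=\mu(I)+\nu(I').
$$

Lemma 3 and Markov's inequality give

$$
\langle\Omega,X\rangle\le4\Delta,\qquad m\le4\Delta/B,\qquad m\le2/B. \tag{9}
$$

Let $y^*$ be the minimum of $x^\top\hat Yw$ over $\hat Y\in\mathcal Y$. The three parameters in (3) can be optimized separately, so

$$
x^\top Yw-y^*=\Gamma+\delta\Delta,\qquad
\Gamma=\beta\max_{\hat K\in\mathcal K}x^\top\big(\bar P\circ(K-\hat K)\big)w\ \ge0. \tag{10}
$$

We show that this gap absorbs $x^\top Nw=\langle N,X\rangle+\tilde x^\top N\tilde w$.

**Large entries.** Let $K^*$ be the indicator of the rectangle $\{x\le4/\delta\}\times\{w\le4/\delta\}$. By Markov's inequality, $\langle\Omega,K^*\rangle\ge1-\delta/2$. Since $\bar P\mathbf 1=\mu$, we also have $x^\top(\bar P\circ K^*)w\le4/\delta$.

Set $\omega=2m/\delta$, which is at most 1 by (9), and define

$$
\hat K=(1-\omega)\,K\circ\mathbf 1_{I^c}\mathbf 1_{I'^c}^\top+\omega K^* .
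$$

This is an average of indicators of rectangles, and

$$
1-\langle\Omega,\hat K\rangle\le(1-\omega)\delta+m+\omega\delta/2=\delta .
$$

So $\hat K\in\mathcal K$. Using it in (10), and then (9) and the value of $B$, we get

$$
\Gamma\ge\beta\langle\bar P\circ K,X\rangle-\frac{4\omega}\delta\ge\beta\langle\bar P\circ K,X\rangle-\frac{\delta\Delta}4 .
$$

Lemma 4(b) gives $N\ge-\beta\bar P\circ K-\frac\delta{16}\Omega$. Together with (9), this yields

$$
\Gamma+\langle N,X\rangle\ge-\frac{\delta\Delta}2. \tag{11}
$$

**Remaining entries.** By Lemma 4(c),

$$
\tilde x^\top N\tilde w=(\tilde x-\lambda t)^\top N(\tilde w-\lambda't').
$$

Lemmas 4(d) and 3 now give

$$
|\tilde x^\top N\tilde w|\le32\eta\delta^{-2}\cdot4B\sqrt{DD'}\le2^{13}\eta\delta^{-5}\Delta\le\frac{\delta\Delta}4. \tag{12}
$$

**Conclusion.** Combining (10), (11) and (12), we obtain

$$
x^\top(Y+N)w-y^*\ge\delta\Delta/4\ge0
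$$

for every $(K,t,t')$. Now choose $(K,t,t')$ with $x^\top Yw=y^*$. Then $\Delta=0$ by (10). Hence $X=0$ by (9), and $\tilde x^\top N\tilde w=0$ by (12). So $x^\top(Y+N)w=y^*$. ∎

### Proof of Theorem 3

**Lower bound.** Suppose $\mathcal P,\mathcal Q$ witness that $P,Q$ are $\varepsilon$-confusable. Consider a non-empty rectangle $F\times F'$. Let $\pi$ be $\mu$ conditioned on $F$, and let $v=\mathbf 1_{F'}$. Equivalence gives

$$
\min_{R\in\mathcal P}\bar R(F\times F')=\min_{R\in\mathcal Q}\bar R(F\times F').
$$

This number is within $\varepsilon$ of both $\bar P(F\times F')$ and $\bar Q(F\times F')$. Thus $d_\square(P,Q)\le2\varepsilon$.

**Upper bound.** The target radius is $120\eta^{1/6}=20\delta$. If $P=Q$ or $\delta>1/20$, take both sets equal to $\{P\}$. Otherwise take $\mathcal P=\mathcal Y^\uparrow$ and $\mathcal Q=\mathcal Z^\uparrow$. These sets are equivalent by Lemmas 2 and 5.

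It remains to locate them. Both $\bar P$ and $\bar Q$ have action marginal $\mu$ and next-state marginal at most $2\nu$. So each gives the complement of a rectangle $F\times F'$ mass at most

$$
\mu(F^c)+2\nu(F'^c)\le3\big(1-\mu(F)\nu(F')\big).
$$

By averaging, $\langle\bar P,K\rangle\ge1-3\delta$ and $\langle\bar Q,K\rangle\ge1-3\delta$ for all $K\in\mathcal K$. From $Y\ge\beta\bar P\circ K$ we get

$$
\sum_{a,j}(\bar P-Y)_+\le5\delta+3\delta=8\delta .
$$

From (8) and Lemma 4(a) we get

$$
\sum_{a,j}(\bar Q-Y-N)_+\le5\delta+3\delta+\langle\mu,\mathbf 1-\theta\rangle+2\langle\nu,\mathbf 1-\theta'\rangle\le20\delta .
$$

Lemma 2 places $\mathcal P$ and $\mathcal Q$ in the required balls.

**Polytopes.** If one of the sets is a polytope, the two share a kernel by Theorem 1. Hence $d_{\rm TV}(P,Q)\le2\varepsilon$. Taking both sets equal to $\{(P+Q)/2\}$ attains this bound. ∎

### Proof of Corollary 1

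Apply Theorem 3 to every pair $(P,Q)\in\mathcal P_0\times\mathcal Q_0$ with $d_\square(P,Q)\le\eta$. Let $\mathcal P$ be the closed convex hull of the union of the resulting first sets, and let $\mathcal Q$ be that of the second sets. Then $\sigma_{\mathcal P}$ and $\sigma_{\mathcal Q}$ are infima of the same family of functions, so they are equal.

Every point of $\mathcal P_0$ occurs in some pair, so it lies within $120\eta^{1/6}$ of $\mathcal P$. Conversely, the closed $120\eta^{1/6}$-neighborhood of $\mathcal P_0$ is convex, so it contains $\mathcal P$. The same argument applies to $\mathcal Q$. ∎

### Proof of Corollary 2

Let $S$ be a power of two. Let $H$ be the Sylvester–Hadamard matrix of order $S$ with its constant row removed, so that $A=S-1$. Define kernels

$$
P_{aj}=\frac{1+H_{aj}}S,\qquad Q_{aj}=\frac{1-H_{aj}}S,
$$

and let $E=\{(a,j):H_{aj}=1\}$. Then $\bar P(E)=1$ and $\bar Q(E)=0$. Since $\|H\|_{\rm op}=\sqrt S$,

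$$
d_\square(P,Q)\le\frac2{AS}\cdot\sqrt A\cdot\sqrt S\cdot\sqrt S=\frac2{\sqrt A}.
$$

For large $S$, Theorem 3 shows that $P$ and $Q$ are $\varepsilon$-confusable. ∎

### Proof of Proposition 2

Given a matrix $\Sigma$ with entries $\pm1$, it is NP-hard to decide whether there are vectors $u_i,w_j\in\mathbb R^3$ with $\Sigma_{ij}\langle u_i,w_j\rangle>0$ for all $i,j$ (Bhangale and Kopparty, 2015).

Take actions $(i,l,\pm)$ and states $(j,l,\pm)$, where $l\in\{1,2,3\}$. Put

$$
u_i=(\pi_{i,l,+}-\pi_{i,l,-})_l,\qquad w_j=(v_{j,l,+}-v_{j,l,-})_l .
$$

Up to a positive scaling of the $u_i$, every choice of vectors arises in this way.

Let $M^{ij}$ be the matrix with $\pi^\top M^{ij}v=\langle u_i,w_j\rangle$. These matrices have entries in $\{0,\pm1\}$, zero row sums and disjoint supports. So the uniform kernel $P^0$ and the kernels $P^0+\Sigma_{ij}M^{ij}/S$ are the vertices of a simplex. The vertex $P^0$ is visible exactly when the inequalities $\Sigma_{ij}\langle u_i,w_j\rangle>0$ have a common solution. ∎
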